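# How Much of a Tensor Must Robust PCA Read? Tight Bounds up to the Exact Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor robust principal component analysis (RPCA) asks for a low-rank tensor, given a copy with sparse gross errors. Dong, Tong, Ma and Chi gave a deterministic algorithm that recovers every $\mu$-incoherent $n\times n\times n$ tensor of multilinear rank $(r,r,r)$ and condition number $\kappa$ when a fraction $\alpha\lesssim 1/(\mu^2r^3\kappa)$ of each fiber is corrupted. It reads all $n^3$ entries. We determine how far such a guarantee can be improved, both in the corruption level and in the amount of data read.

For every order $N\ge3$ and every $\mu\ge4$, recovery is possible exactly when $4\lfloor\alpha n\rfloor<n/(\mu r)$. In this range, provided $\alpha n\ge(\mu r)^{\Omega(1)}$, the number of entries that a deterministic algorithm must read is
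$$\Theta\big(\alpha n^2(\mu r)^{N-1}\log(\mu r)\big).$$
The cost is therefore quadratic in $n$ for every order. If the observed entries are fixed in advance, the cost is cubic for every order. All lower bounds hold for perfectly conditioned tensors. We also give an explicit procedure that reaches the breakdown point by convex programming and reads $n^2\,\mathrm{poly}(\mu r)$ entries.

## 1 Introduction

Large multi-way data sets are often described by few parameters. A standard model is the Tucker decomposition [KB09], which writes a tensor of order $N$ and side length $n$ as
$$\mathcal X_\star=\big(U_\star^{(1)},\dots,U_\star^{(N)}\big)\cdot\mathcal G_\star ,$$
with orthonormal factors $U_\star^{(k)}\in\mathbb R^{n\times r}$ and a core $\mathcal G_\star\in\mathbb R^{r\times\dots\times r}$. In tensor RPCA one must find $\mathcal X_\star$ from
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star ,$$
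where $\mathcal S_\star$ is sparse but otherwise arbitrary.

Dong, Tong, Ma and Chi [DTMC23] assume that at most an $\alpha$-fraction of every *fiber* is corrupted. For $N=3$ they prove that scaled gradient descent (ScaledGD) converges linearly on *every* instance with $\alpha\lesssim1/(\mu^2r^3\kappa)$. Each iteration passes over the whole tensor, although the answer has only $O(nr+r^3)$ parameters, and they leave missing data as an open direction. We ask how large $\alpha$ can be in a guarantee of this kind, and how few entries it can rest on.

### 1.1 Our approach

For the lower bound, we answer the algorithm's queries as if one rank-one component were absent. We then look for a box in which no fiber has been queried more than $\alpha n$ times. The missing component can be hidden in that box, with the queried entries declared corrupted. A uniformly random box loses a logarithmic factor. We recover it by choosing the sides one after another, with random weights designed to cancel the correlations between modes.

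For the upper bound, we use a feature of the per-fiber model: every two-dimensional section of $\mathcal Y$ is itself a matrix RPCA instance. We learn each factor one direction at a time. A fixed sparse set of entries locates a fiber that contains a new direction. We then read a few columns of a section through that fiber and certify the true values of some of them.

**Theoretical guarantees.** The table gives the optimal number of entries. Precise ranges are in Section 2.3.

| Access | Order | Entries needed |
|---|---|---|
| adaptive | $N\ge3$ | $\Theta(\alpha n^2(\mu r)^{N-1}\log(\mu r))$ |
| fixed pattern | $N=3$ | $\Theta(\alpha\mu r\,n^3)$ |
| fixed pattern, $\alpha\asymp1/(\mu r)$ | $N\ge4$ | $\Theta(n^3(\mu r)^{N-3}\log(\mu r))$ |

**Comparisons to prior art.** The provable Tucker RPCA methods of [DTMC23, CLX23] read the entire tensor. A tolerance of order $1/(\mu r)$ already follows by applying [HKZ11] or [NNS+14] to every two-dimensional section, and the block-erasure example of [NNS+14] shows that this order is optimal. Our contribution on tolerance is the exact value. The bounds on the number of entries are our main results, and we know of no earlier ones for this model. The closest algorithm is robust tensor CUR [CCHN24], which samples random fibers and whose recovery is assessed experimentally. Our lower bound shows that no deterministic sampling rule of its near-linear size can succeed on all instances.

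### 1.2 Related works

**Matrix RPCA.** Exact recovery goes back to [CLMW11, CSPW11]. Lemma 1 below is an algebraic counterpart of the rank–sparsity uncertainty principle of [CSPW11]. Our semidefinite program follows the method of turning identifiability proofs into sum-of-squares estimators [HL18, KSS18].

**Adaptive and deterministic completion.** Krishnamurthy and Singh [KS13] complete uncorrupted tensors by testing subsampled fibers against a growing subspace. We use the same outer loop. Recovery from a few sections appears in [SRT15, HKI23]. These methods are randomized. Expanders are used for deterministic completion in [BJ14, HZ21]. Hiding a component in an unqueried box is standard in lower bounds for rank-one functions; see [KR19].

**Combinatorial tools.** The logarithm in our lower bound is a multipartite relative of the one for dispersers [RT00]. Our sampling lemma combines the sparse-basis counting idea of [GRW18], the tensor CUR identity [CHHN21], zero-pattern bounds [RBG01] and double sampling [VC71].

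### 1.3 Notation and tensor preliminaries

A *fiber* fixes all indices but one, a *plane* fixes all but two, and a *slice* fixes exactly one. The mode-$k$ space of a tensor is the span of its mode-$k$ fibers. A tensor or matrix is *$s$-sparse* if every fiber has at most $s$ nonzero entries. A *box* is a Cartesian product of index sets, and $\mathbf 1_B$ is the indicator of $B$. We write $\log$ for $\log_2$. Constants, including those in $\lesssim$, depend only on the tensor order.

A subspace $U\subseteq\mathbb R^I$ has *leverage at most $1/t$* if the diagonal entries of its orthogonal projector $P_U$ are at most $1/t$. Equivalently, $u_i^2\le\|u\|_2^2/t$ for all $u\in U$ and all $i$. Leverage bounds pass to subspaces and multiply under tensor products.

The support of a subspace is the union of the supports of its vectors. We call $U$ *$t$-spread* if
$$|\operatorname{supp}V|\ge t\dim V\quad\text{for every subspace }V\subseteq U .$$
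Leverage at most $1/t$ implies this, since $\dim V=\operatorname{tr}P_V$. An *information set* of $U$ is a set of $\dim U$ coordinates on which restriction is injective.

## 2 Main results

### 2.1 Problem formulation

Fix $N\ge3$ and put
$$\lambda=\mu r,\qquad m=\frac n{\mu r},\qquad s=\lfloor\alpha n\rfloor .$$
We assume $\mu\ge4$, $m\ge1$ and $s\ge1$.

**Definition 1 (Instance).** An instance is a pair $(\mathcal X_\star,\mathcal S_\star)$ of tensors on $[n]^N$ such that $\mathcal S_\star$ is $s$-sparse and the mode spaces $U_1,\dots,U_N$ of $\mathcal X_\star$ have dimension $r$ and leverage at most $1/m$.

These are the incoherence and sparsity conditions of [DTMC23]. The assumption $\mu\ge4$ leaves room for our examples. The positive results need only $\lambda\ge2$ and $\dim U_k\le r$.

**Definition 2 (Entries needed).** Let $\mathsf Q_{\rm ad}$ be the least $q$ such that some deterministic algorithm, reading at most $q$ adaptively chosen entries of $\mathcal Y$, returns $\mathcal X_\star$ on every instance. Let $\mathsf Q_{\rm fix}$ be the least size of a fixed set of entries of $\mathcal Y$ that determines $\mathcal X_\star$ on every instance.

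In both cases the budget is $s$ corruptions per fiber, however many entries of the fiber are read.

### 2.2 Proposed algorithm

The algorithm uses a set $H\subseteq[n]^{N-1}$ of fiber positions and sets $\Omega_h\subseteq[n]\times[h]$. They depend only on the parameters and are chosen in Section 3. While treating mode $k$, the algorithm keeps a subspace $V\subseteq U_k$ and a set $R\subseteq[n]$ that is a disjoint union of $4s$ information sets of $V$.

**Definition 3 (Flags and certificates).** Let $Y$ be an $n\times h$ matrix. Column $j$ is *flagged* if every $v\in V$ differs from it in more than $s$ of the positions $R\cup\{i:(i,j)\in\Omega_h\}$. A *certificate* consists of a nonempty column set $J_0$ and a matrix $Z$ such that $Y_{:,J_0}-Z$ is $s$-sparse and the row space of $P_{V^\perp}Z$ is $4s$-spread.

**Algorithm 1.** For each mode $k$, let $Y_H$ be the matrix of mode-$k$ fibers indexed by $H$. Start from $V=\{0\}$ and $R=\emptyset$, and repeat:

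1. Compute the flags of $Y_H$. If there are none, record $U_k=V$ and go to the next mode.
2. Choose a plane that has a flagged fiber as a column, and compute the flags of that plane.
3. Read $4sr$ of its flagged columns in full, or all of them if there are fewer. Find a certificate $(J_0,Z)$ among them.
4. Add one column of $Z$ to $V$, and enlarge $R$ accordingly.

Finally, take information sets $I_k$ of the $U_k$ and read the mode-1 fibers indexed by $I_2\times\dots\times I_N$. Replace each by the vector of $U_1$ within Hamming distance $s$, and solve for the core.

Algorithm 1 minimizes the entries read and uses exhaustive search. Theorem 4 treats computation.

### 2.3 Performance guarantees

**Theorem 1 (Breakdown point).** The tensor $\mathcal Y$ determines $\mathcal X_\star$ on every instance if and only if $4s<m$.

**Theorem 2 (Adaptive access).** If $4s<m$, then
$$sn\lambda^{N-1}\log\big(2\min\{s,\lambda\}\big)\ \lesssim\ \mathsf Q_{\rm ad}\ \lesssim\ (s+\log\lambda)\,n\lambda^{N-1}\log\lambda .$$

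**Theorem 3 (Fixed patterns).** If $4s<m$, then
$$sn^2\lambda\ \lesssim\ \mathsf Q_{\rm fix}\ \lesssim\ (s+r\log\lambda)\,n^2\lambda\qquad(N=3),$$
$$sn^2\lambda^{N-2}\log\big(2\min\{s,\lambda\}\big)\ \lesssim\ \mathsf Q_{\rm fix}\ \lesssim\ n^3\lambda^{N-3}\log\lambda\qquad(N\ge4).$$

**Theorem 4 (Computation).** If $4s<m$, an explicit deterministic procedure reads $n^2\lambda^{O(1)}$ entries and returns Tucker factors of $\mathcal X_\star$. It solves matrix RPCA on at most $Nr$ planes, and it solves $n\lambda^{O(1)}$ least-absolute-deviation regressions with $n$ equations and at most $r$ unknowns.

(a) Each plane can be recovered exactly by a semidefinite feasibility program of size $\mathrm{poly}(n)$.

(b) Suppose $\alpha\le1/(512\mu r)$ and the entries of $\mathcal X_\star,\mathcal S_\star$ are $\beta$-bit integers. Then AltProj [NNS+14] can be used instead. Charging $O(rn^2)$ per rank-$r$ truncated SVD, as that paper does, the total time is $n^2\,\mathrm{poly}(\lambda,\beta,\log n)$.

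These results have the following consequences.

- **Matching bounds.** Theorem 2 is tight whenever $s\ge\lambda^\epsilon$ for a fixed $\epsilon>0$, with constants depending also on $\epsilon$. Theorem 3 is tight for $N=3$ when $s\ge r\log\lambda$. For $N\ge4$ it is tight when $s\asymp m$ and $s\ge\lambda^\epsilon$.

- **No dependence on conditioning.** The upper bounds allow any $\kappa$. In the examples behind Theorems 1–3, all nonzero singular values of all unfoldings are equal.

- **Missing data.** For order three and $\alpha\asymp1/(\mu r)$, a fixed pattern must contain a constant fraction of the tensor.

- **The role of fibers.** Suppose one assumes only that each *slice* has at most $\alpha n^{N-1}$ corruptions, as in [CLX23]. Then more than $\alpha n^N$ entries must be read. Indeed, run an algorithm on an uncorrupted instance with no zero slice. If it reads at most $\alpha n^N$ entries, some mode-1 slice receives at most $\alpha n^{N-1}$ queries. Negate that slice of $\mathcal X_\star$ and restore the queried entries by corruptions. Every other slice gets at most $n^{N-2}\le\alpha n^{N-1}$ corruptions, and the algorithm sees no change.

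## 3 Outline of the analysis

We derive Theorems 1 and 2, and the lower bounds of Theorem 3, from five lemmas. The longer proofs are in the appendices. Lemma 7 there collects three facts about spread subspaces.

### The breakdown point

**Lemma 1 (Uncertainty principle).** Let the column space of $A$ be $a$-spread and the row space of $B$ be $b$-spread. If $D=A+B$ is $k$-sparse and $k/a+k/b<1$, then $D=0$.

*Proof.* Let $\rho=\operatorname{rank}D$. Since $\rho$ columns span $\operatorname{col}D$, this space has support of size at most $k\rho$. Hence $\dim(\operatorname{col}D\cap\operatorname{col}A)\le k\rho/a$. Likewise $\dim(\operatorname{row}D\cap\operatorname{row}B)\le k\rho/b$.

Let $P,P'$ project onto the orthogonal complements of $\operatorname{col}A$ and $\operatorname{row}B$. Then $PDP'=0$, and the Frobenius rank inequality gives
$$\rho\ge\operatorname{rank}(PD)+\operatorname{rank}(DP')\ge2\rho-k\rho/a-k\rho/b .$$
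Thus $\rho=0$. ∎

*Proof of Theorem 1.* If two instances give the same $\mathcal Y$, their low-rank parts differ by a $2s$-sparse tensor. When $4s<m$, Lemma 1 shows that every plane of the difference vanishes.

Suppose $4s\ge m$, and put $b=4\lceil m/4\rceil$. Then $m\le b\le\min\{4s,4m\}$, so $rb\le n$. Place $r$ disjoint cubes of side $b$ along the diagonal. Let $\mathcal X,\mathcal X',\mathcal Y$ vanish outside the cubes and equal one on the first $r-1$. On the last cube, writing $\sigma=i_1+\dots+i_N$, set
$$\mathcal X=1,\qquad\mathcal X'=(-1)^\sigma,\qquad\mathcal Y=\begin{cases}-1,&\sigma\equiv1\pmod4,\\ 1,&\text{otherwise.}\end{cases}$$
The mode spaces of $\mathcal X$ and $\mathcal X'$ have dimension $r$ and leverage $1/b$. The tensor $\mathcal Y$ differs from $\mathcal X$ where $\sigma\equiv1$ and from $\mathcal X'$ where $\sigma\equiv3$. Each of these sets has at most $b/4\le s$ points per fiber. ∎

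### Lower bounds: hiding a component

**Lemma 2 (Hidden box).** For each $d\ge2$ there is $c_d>0$ with the following property. Let $1\le s\le b\le\nu/2$ be integers and $\Lambda=\nu/b$. Put $L=1$ if $d=2$, and $L=\log(2\min\{s,\Lambda\})$ if $d\ge3$. If $Q\subseteq[\nu]^d$ satisfies
$$|Q|\le c_d\,sb\Lambda^dL,$$
then $\mathbf 1_{Q\cap B}$ is $s$-sparse for some box $B$ with all sides of size $b$.

*Proof of the lower bounds in Theorems 2 and 3.* Let $b=\lceil m\rceil$. Since $m>4s$, we have $s\le b\le5m/4$. Let $\mathcal X_0$ consist of $r-1$ disjoint diagonal all-ones cubes of side $b$. The unused indices form a *free grid* of side $\nu=n-(r-1)b$. Since $rb\le5n/16$, we have $\nu\ge\max\{n/2,2b\}$ and $\Lambda\ge\lambda/2$.

Consider an algorithm that makes at most $c_Nsb\Lambda^NL$ queries, and answer them according to $\mathcal X_0$. Let $Q$ be the queries in the free grid, and take $B$ from Lemma 2 with $d=N$. The two instances
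$$\mathcal X^\pm=\mathcal X_0\pm\mathbf 1_B,\qquad\mathcal S^\pm=\mp\mathbf 1_{B\cap Q}$$
both produce these answers. On one of them the Frobenius error is at least $b^{N/2}$, the common nonzero singular value of the unfoldings. This proves the adaptive bound, even for approximate recovery.

Now let $\Omega$ be a fixed pattern with $|\Omega|\le\nu\,c_{N-1}sb\Lambda^{N-1}L$, where $L$ corresponds to $d=N-1$. Some mode-1 slice $i$ of the free grid contains at most $|\Omega|/\nu$ observed entries. Lemma 2 gives a box $B$ in that slice. Choose a set $A\ni i$ of $b$ free indices, and put
$$\mathcal X=\mathcal X_0+\mathbf 1_{A\times B},\qquad\mathcal X'=\mathcal X-2\cdot\mathbf 1_{\{i\}\times B}.$$
The instances $(\mathcal X,0)$ and $(\mathcal X',2\cdot\mathbf 1_{\Omega\cap(\{i\}\times B)})$ agree on $\Omega$. ∎

### Upper bound: locating and certifying new directions

Let $\mathcal M\in\mathbb R^{n_1\times\dots\times n_d}$, and let $I_k$ be information sets of its mode spaces. The associated *cross* is the union of the $d$ arms $I_1\times\dots\times[n_k]\times\dots\times I_d$.

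**Lemma 3 (Uniform sampling).** Let $d\ge2$, $t\ge1$, $\Lambda\ge2$, $\theta>0$ and $n_k\le\Lambda t$. Call a nonzero tensor with $w$ nonzero entries *admissible* if:

- $w\ge t^d$;
- its mode spaces have dimension at most $\min\{\Lambda,w/(\theta t)\}$;
- some cross contains at most $dw/\theta$ nonzero entries.

For every $p\ge(\log\Lambda)/\theta$ there is a set $\Omega$ of size at most $C_d\,p\prod_kn_k$ such that
$$|\Omega\cap\operatorname{supp}\mathcal M|\ge\min\{p,1\}\,|\operatorname{supp}\mathcal M|$$
for all admissible $\mathcal M$. When $\theta=t^{d-1}$, every nonzero tensor with $t$-spread mode spaces is admissible.

In the next two lemmas, $4s<m$, the space $U\subseteq\mathbb R^n$ is $m$-spread, $V\subseteq U$, and $\operatorname{col}X\subseteq U$.

**Lemma 4 (Flagging).** Let $\Lambda=4\max\{n,h\}/m$. There is a set $\Omega_h$ of size $O((s+\log\Lambda)\lambda h)$ with the following property, for all choices of $U,V,R,X$. Suppose the row space of $X\in\mathbb R^{n\times h}$ is $m$-spread, and each column of $Y-X$ has at most $s$ nonzero entries. Put $\rho=\operatorname{rank}(P_{V^\perp}X)$. Then at least $4s\rho$ columns are flagged, and $X_{:,j}\notin V$ for every flagged $j$.

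**Lemma 5 (Certification).** Suppose $Y-X$ is $s$-sparse. Every certificate satisfies $Z=X_{:,J_0}$. If $\rho=\operatorname{rank}(P_{V^\perp}X)\ge1$, then a certificate exists among any $4s\rho$ columns of $X$ that lie outside $V$.

*Proof.* The $2s$-sparse matrix $X_{:,J_0}-Z$ equals $(X_{:,J_0}-P_VZ)-P_{V^\perp}Z$. The first term has its columns in $U$, and the second has a $4s$-spread row space. Lemma 1 applies because $2s/m+1/2<1$. For existence, apply Lemma 7(b) to the given columns of $P_{V^\perp}X$, and take $Z=X_{:,J_0}$. ∎

*Proof of the upper bound in Theorem 2.* Obtain $H$ from Lemma 3 with $d=N-1$, $t=m$, $\Lambda=\lambda$, $\theta=m^{N-2}$ and $p=(\log\lambda)/\theta$. Then
$$h=|H|\lesssim n\lambda^{N-2}\log\lambda .$$

Consider mode 1. A $j$-dimensional subspace of $U_2\otimes\dots\otimes U_N$ has support of size at least $jm^{N-1}$. A generic element has the same support and is admissible. So $H$ contains at least $\min\{p,1\}jm^{N-1}\ge jm$ points of that support. Thus restriction to $H$ is injective on this tensor product, and its image is $m$-spread. It follows that the matrix $X_H$ of true fibers has column space $U_1$ and an $m$-spread row space.

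By Lemma 4, Step 1 stops exactly when $V=U_1$. Otherwise the plane in Step 2 has $1\le\rho\le r$, so Step 3 reads at least $4s\rho$ columns whose true values lie outside $V$. By Lemma 5, Step 4 adds a vector of $U_1\setminus V$. Lemma 7(c) lets us enlarge $R$ without discarding any index. There are at most $r$ rounds, and $|R|\le4sr$ at the end.

The number of distinct entries read for this mode is at most
$$|\Omega_h|+4srh+r\big(|\Omega_n|+8srn\big)\lesssim(s+\log\lambda)\,n\lambda^{N-1}\log\lambda .$$
The other modes are identical. The final stage reads $r^{N-1}n$ entries. Its decoding is unique because nonzero vectors of $U_1$ have more than $2s$ nonzero entries. The entries on $I_1\times\dots\times I_N$ then determine $\mathcal X_\star$. ∎

## 4 Conclusions

Under per-fiber corruptions, the breakdown point and the exponent of $n$ in the number of entries needed are both independent of the tensor order. Several questions remain.

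- *Small corruption levels.* Theorem 2 leaves logarithmic gaps when $s=\lambda^{o(1)}$. For $N\ge4$, Theorem 3 does not settle the dependence on $\alpha$ when $\alpha\ll1/\lambda$.
- *Computation.* Theorem 4 loses powers of $\mu r$. We do not know an efficient algorithm that attains the count in Theorem 2.
- *Randomization.* Our lower bounds concern guarantees that hold on all instances at once. They do not apply to a randomized algorithm that may fail with small probability on an instance chosen before its random bits.

## A Proof of Lemma 2

Call a fiber *overloaded* in a box if it has more than $s$ points of $Q$ there. It suffices to find a box with sides of size at least $2b$ and at most $b$ overloaded fibers. We can then delete one fixed coordinate of each overloaded fiber and trim the sides to size $b$.

**Step 1: restricting the grid.** For any integer $2\le g\le\Lambda$, averaging gives a box of side $gb$ that contains at most $c_dsbg^dL$ points of $Q$.

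Put $g=\lfloor\min\{\Lambda,s^{1/(10d)}\}\rfloor$, and let $g_0$ be a large constant depending on $d$. If $d=2$ or $g<g_0$, then $L$ is bounded in terms of $d$. A box of side $2b$ obtained by averaging has at most $dc_d2^dLb$ overloaded fibers, which is at most $b$ for small $c_d$.

Otherwise, restrict to a box of side $gb$. Since $L\le C_d\ln g$, we may now assume
$$d\ge3,\qquad\nu=gb,\qquad g\ge g_0,\qquad b\ge s\ge g^{10d},\qquad|Q|\le c'sbg^d\ln g,$$
where $c'\le1$ can be made arbitrarily small.

**Step 2: avoiding heavy fibers.** Put
$$q=\frac{32}g,\qquad\ell=\frac1{40}\ln\frac1q,\qquad\Delta=\frac\ell4\,q^{2-d}.\tag{1}$$
Call a fiber *heavy* if it has more than $s/(2q)$ points of $Q$. There are at most $2qd|Q|/s\le64dc'\nu g^{d-2}\ln g$ heavy fibers.

Form a hypergraph with $d$ parts, each a copy of $[\nu]$. Every heavy fiber contributes one edge, consisting of its $d-1$ fixed coordinates. Since $\Delta\gtrsim g^{d-2}\ln g$, for small $c'$ at most $\nu/2$ vertices in each part have degree above $\Delta$. Discard these vertices and their edges. We apply the following lemma, proved in Section A.1.

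**Lemma 6.** Let $d\ge3$ and $0<q\le1/16$, and define $\ell,\Delta$ as in (1). Consider a $d$-partite hypergraph of maximum degree at most $\Delta$, each of whose edges has one vertex in exactly $d-1$ parts. There is a random vertex set $A$ that contains no edge and satisfies $q/4\le\Pr(v\in A)\le q$ for all $v$. Membership of two vertices is independent whenever their distance exceeds six.

The parts of $A$ define a box that meets no heavy fiber.

**Step 3: controlling the other fibers.** At most $(1+d\Delta)^6\le g^{6d}$ vertices lie within distance six of a given vertex. So for every vertex set $T$,
$$\mathbb E|A\cap T|\le q|T|,\qquad\operatorname{Var}|A\cap T|\le g^{6d}q|T| .$$
Each part of $A$ has expected size at least $q\nu/8=4b$. By Chebyshev's inequality, its size is below $2b$ with probability at most $8g^{6d}/b\le8g^{-4d}$.

For a fiber that is not heavy, let $T$ be the free coordinates of its points in $Q$. Then $q|T|\le s/2$, so
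$$\Pr(|A\cap T|>s)\le4g^{6d}q|T|/s^2 .$$
The sizes $|T|$ sum to at most $d|Q|$. The expected number of overloaded fibers is therefore at most $4db\,g^{-3d}\ln g\le b/4$. With positive probability, all sides have size at least $2b$ and at most $b$ fibers are overloaded. ∎

### A.1 Proof of Lemma 6

We use $x,y,z$ for vertices of the last three parts, in that order.

**The first $d-3$ parts.** Put each vertex of these parts in $A$ independently with probability $q$. Keep an edge only if all its vertices in these parts were chosen, and replace it by its trace on the last three parts. An edge whose trace is a pair is kept with probability $q^{d-3}$. An edge whose trace is a triple is kept with probability $q^{d-4}$.

Drop every vertex that lies in more than $\ell/q$ pairs or more than $\ell/q^2$ triples, together with its pairs and triples. By Markov's inequality, a vertex is dropped with probability at most $\Delta q^{d-2}/\ell=1/4$. Condition on this stage. It now suffices to choose each remaining vertex with probability in $[q/2,q]$ while avoiding all pairs and triples. Write $x\sim y$ when $\{x,y\}$ is a pair.

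**The vertices $x$.** Independently for each $x$, let $(f_x,f'_x)$ equal $(1,1)$ with probability $1-4q$. Let it equal each of $(0,0),(0,2),(2,0),(2,2)$ with probability $q$. Put $x\in A$ when the outcome is $(0,0)$. Then
$$\mathbb Ef_x=\mathbb Ef'_x=\mathbb Ef_xf'_x=1,\qquad\mathbb Ef_x^2=\mathbb E(f'_x)^2=1+4q .$$
Define $u_y=\prod_{x\sim y}f_x$ and $v_z=\prod_{x\sim z}f'_x$. These weights vanish on the neighbors of every chosen $x$, and
$$\mathbb Eu_y=\mathbb Ev_z=\mathbb Eu_yv_z=1,\qquad\mathbb Eu_y^2,\ \mathbb Ev_z^2\le e^{4\ell},\qquad\mathbb E[\mathbf 1_{x\in A}u_yv_z]\le q.\tag{2}$$
The last expectation is zero if $x$ is adjacent to $y$ or $z$, and it equals $q$ otherwise. Note that $u_y$ and $v_z$ are uncorrelated however many neighbors $y$ and $z$ share.

**The vertices $y$.** Given the weights, choose each $y$ independently with probability $p_y=qu_y\mathbf 1\{qu_y\le1/2\}$. By (2),
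$$q\ge\mathbb Ep_y\ge q(1-2qe^{4\ell})\ge q/2 .$$

**The vertices $z$.** Let $\Gamma_z$ be the set of $y$ such that $y\sim z$, or $\{x,y,z\}$ is a triple for some $x\in A$. Put $t_z=q\sum_{y\in\Gamma_z}u_y$. By (2),
$$\mathbb E[v_zt_z]\le q\big(\ell/q+q\cdot\ell/q^2\big)=2\ell .$$
Given all $(f_x,f'_x)$, the probability that $\Gamma_z$ misses $A$ is
$$\pi_z=\prod_{y\in\Gamma_z}(1-p_y)\ge e^{-2t_z}.$$
If $\Gamma_z$ misses $A$, $t_z\le8\ell$ and $v_z\le4e^{4\ell}$, choose $z$ with probability $qv_z/\pi_z$. Otherwise do not choose it. This is a valid probability, because it is at most $4qe^{20\ell}=4\sqrt q\le1$. We obtain
$$\Pr(z\in A)=q\,\mathbb E\big[v_z\mathbf 1\{t_z\le8\ell,\ v_z\le4e^{4\ell}\}\big].$$
The expectation is at most $1$ and at least
$$1-\frac{\mathbb E[v_zt_z]}{8\ell}-\frac{\mathbb Ev_z^2}{4e^{4\ell}}\ge\frac12 .$$

The weights exclude the pairs $\{x,y\}$ and $\{x,z\}$. The condition on $\Gamma_z$ excludes the other pairs and all triples.

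Finally, give each vertex its own independent random seed. Whether a vertex is dropped depends on seeds within distance one. The choice of $y$ depends on seeds within distance two, and that of $z$ on seeds within distance three. This proves the independence claim. ∎

## B Proof of Lemma 3

Write $\rho_k$ for the dimensions of the mode spaces of $\mathcal M$.

**Step 1: spread tensors are admissible.** Clearly $\rho_k\le n_k/t\le\Lambda$. There are at least $t\rho_k$ nonzero mode-$k$ slices. By induction on the order, each has at least $t^{d-1}$ nonzero entries. Thus $w\ge\rho_kt^d$.

For the cross, consider
$$\Phi(a^1,\dots,a^d)=\sum_{k=1}^d\ \sum_{i\in\operatorname{supp}\mathcal M}\ \prod_{l\ne k}a^l_{i_l}.$$
It equals $dw/t^{d-1}$ when all coordinates are $1/t$. It is affine in each $a^l$, with nonnegative coefficients. By Lemma 7(a), we can replace the $a^l$ one at a time by indicators of information sets without increasing $\Phi$. The final value bounds the number of nonzero entries on the cross.

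**Step 2: counting traces.** For an admissible tensor put $\tau=\lceil w/\theta\rceil$. Then $t\rho_k\le\tau\le2w/\theta$. Fix $\tau$ and a set $T$ of entries. We count the possible traces $T\cap\operatorname{supp}\mathcal M$.

Each $I_k$ has at most $(2\Lambda t)^{\tau/t}\le(4\Lambda)^\tau$ choices. The cross has at most $d\tau\Lambda^d$ cells, of which at most $d\tau$ are nonzero. Their positions have at most $(e\Lambda^d)^{d\tau}$ choices.

Let $\mathcal G$ be the restriction of $\mathcal M$ to $I_1\times\dots\times I_d$. Let $A_k$ be the basis matrix of the mode-$k$ space that is the identity on $I_k$. Then $\mathcal M=(A_1,\dots,A_d)\cdot\mathcal G$. The mode-$k$ unfolding $G_k$ of $\mathcal G$ has full row rank, and the $k$th arm unfolds to $C_k=A_kG_k$. Hence
$$\det(G_kG_k^\top)\,A_k=C_kG_k^\top\operatorname{adj}(G_kG_k^\top).$$
So, up to a common nonzero factor, the entries of $\mathcal M$ are fixed polynomials of degree at most $3d\Lambda$ in the at most $d\tau$ nonzero cross entries.

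By [RBG01], $j$ polynomials of degree at most $\delta$ in $v$ variables have at most $\binom{j\delta+v}{v}$ zero patterns. The number of traces is therefore at most
$$\Big[4\Lambda\cdot e\Lambda^d\cdot e\big(1+3\Lambda|T|/\tau\big)\Big]^{d\tau}.\tag{3}$$

**Step 3: double sampling.** Let $K\ge16$ be a large constant. Put $\pi=Kp$, $M=\prod_kn_k$ and $u=p\theta\ge\log\Lambda\ge1$. If $\pi\ge1$, take the whole grid. Otherwise let $\Omega,\Omega'$ be independent samples that contain each entry independently with probability $\pi$.

Call $\Omega$ *bad* if $|\Omega\cap F|<p|F|$ for the support $F$ of some admissible tensor. Let $\mathcal E$ be the event that both samples have size at most $4\pi M$ and some such $F$ also satisfies $|\Omega'\cap F|\ge\pi|F|/2$. Every admissible support has $\pi|F|\ge Ku\ge16$. Applying the Chebyshev and Markov inequalities to $\Omega'$ gives
$$\Pr(\Omega\text{ is bad and }|\Omega|\le4\pi M)\le2\Pr(\mathcal E).$$

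Condition on $\Omega\cap\Omega'$ and on $T=\Omega\triangle\Omega'$. The points of $T$ then belong to $\Omega$ according to independent fair coins. On $\mathcal E$, a witness $F$ of size $w$ satisfies
$$|T|\le8Kp(\Lambda t)^d\le8Kp\Lambda^dw\le8Ku\Lambda^d\tau .$$
Its trace $G=F\cap T$ satisfies $|G|\ge\pi w/4\ge Ku\tau/8$ and $|G\cap\Omega|<|G|/4$. For a fixed trace of that size, Hoeffding's inequality bounds the probability of the last event by $e^{-Ku\tau/64}$.

The logarithm of (3) is at most $C_d\tau(u+\log K)$. So for large $K$,
$$\Pr(\mathcal E)\le\sum_{\tau\ge1}e^{-Ku\tau/128}<1/4 .$$
Since $\Pr(|\Omega|\le4\pi M)\ge3/4$, some sample of that size is not bad. ∎

## C Proof of Lemma 4

Write $x_j=X_{:,j}$. If $x_j\in V$, then $v=x_j$ shows that $j$ is not flagged. Assume $\rho\ge1$, and let $B=\{j:x_j\notin V\}$. This is the support of the row space of $P_{V^\perp}X$, so $|B|\ge m\rho$.

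If $m\le8s$, let $\Omega_h$ be the whole grid, which has size at most $8s\lambda h$. For $j\in B$ and $v\in V$, the vector $x_j-v\in U$ has more than $2s$ nonzero entries. So all of $B$ is flagged.

If $m>8s$, take $\Omega_h$ from Lemma 3 with $d=2$, $t=\theta=m/4$ and $p=4(s+\log\Lambda)/m$. It has the stated size, and $\min\{p,1\}\ge4s/m$.

Write $R=I_1\sqcup\dots\sqcup I_{4s}$. Obtain $M^a$ from $X$ by subtracting from each column the vector of $V$ that agrees with it on $I_a$. This operation is left multiplication by a matrix with kernel $V$. Hence $M^a$ has rank $\rho$, its columns lie in $U$, and its nonzero columns are indexed by $B$. Call $j\in B$ *$a$-light* if column $j$ of $M^a$ has at most $2s$ nonzero entries in $\Omega_h$.

Fewer than $m\rho/4$ columns are $a$-light. Otherwise Lemma 7(b) gives a nonempty set $J$ of them such that $M^a_{:,J}$ has an $(m/4)$-spread row space. Padded with zero columns, this matrix is admissible and has at least $m|J|$ nonzero entries. At least $4s|J|$ of these lie in $\Omega_h$, a contradiction.

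If $j\in B$ is not flagged, then for some $v\in V$ the vector $x_j-v$ has at most $2s$ nonzero entries among the examined positions. It vanishes on at least $2s$ of the sets $I_a$. For each such $a$ it equals column $j$ of $M^a$, so $j$ is $a$-light. Counting the pairs $(j,a)$ shows that at most $m\rho/2$ columns of $B$ are unflagged. Thus at least $m\rho/2\ge4s\rho$ are flagged. ∎

## D Proof of the upper bounds in Theorem 3

Let two instances agree on the observed entries. Write $\mathcal X,\mathcal X'$ for their low-rank parts and $\mathcal D=\mathcal X-\mathcal X'$.

**Order $N\ge4$.** Take $H\subseteq[n]^{N-2}$ from Lemma 3 with $t=m$, $\Lambda=\lambda$, $\theta=m^{N-3}$ and $p=(\log\lambda)/\theta$. Then $|H|\lesssim n\lambda^{N-3}\log\lambda$. For each $k$, observe in full the planes along modes $k$ and $k+1$ (cyclically) that are indexed by $H$.

By Lemma 1, $\mathcal X=\mathcal X'$ on these planes. Their mode-$k$ fibers span $U_k$. Otherwise some nonzero vector of $U_k$ is orthogonal to all of them. Contracting $\mathcal X$ with that vector gives a nonzero tensor, and a nonzero mode-$(k+1)$ slice of it is admissible but vanishes on $H$. This is impossible.

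The same holds for $\mathcal X'$, so the two tensors have the same mode spaces. Thus $\mathcal D\in U_1\otimes\dots\otimes U_N$, and $\mathcal D$ vanishes on $[n]^2\times H$. Fixing the first two indices and using the property of $H$ gives $\mathcal D=0$.

**Order $N=3$.** If $m\le18s$, observe everything. Otherwise put $t=m/6$.

We claim that if $\mathcal D\ne0$, some plane of $\mathcal D$ has a nonempty submatrix with at least $t$ nonzero entries in every row and column. Suppose not. Repeatedly removing a row or column with fewer than $t$ remaining nonzero entries splits each plane as $E=E_1+E_2$. The parts have disjoint supports. With $k=\lceil t\rceil-1<t$, the matrix $E_1$ has at most $k$ nonzero entries per column, and $E_2$ has at most $k$ per row.

If an orthogonal projector $P$ has diagonal at most $1/m$, then $\|Pe\|_2^2\le(k/m)\|e\|_2^2$ for every vector $e$ with at most $k$ nonzero entries. For two such projectors we get
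$$\|PEP'\|_F^2\le(2k/m)\|E\|_F^2.\tag{4}$$
Let $P_j,P'_j$ be the projectors onto the mode spaces of $\mathcal X,\mathcal X'$, acting on mode $j$. Since $(I-P'_2)\mathcal D=(I-P'_2)\mathcal X$ and $(I-P_1)\mathcal D=-(I-P_1)\mathcal X'$,
$$\mathcal D=P_1P'_2\mathcal D+(I-P'_2)P_1P_3\mathcal D+(I-P_1)P'_2P'_3\mathcal D .$$
The three terms are orthogonal. Summing (4) over planes gives $\|\mathcal D\|_F^2\le(6k/m)\|\mathcal D\|_F^2$. As $6k<m$, this proves the claim.

Pad the submatrix with zeros to size $n\times n$, and let $w$ be its number of nonzero entries. Its rank is at most $2r$, and $w\ge t^2$. It has at most $w/t$ nonzero rows and at most $w/t$ nonzero columns, so any cross has at most $4rw/t$ nonzero entries. It is therefore admissible with $\Lambda=6\lambda$ and $\theta=t/(2r)$.

Take $\Omega$ from Lemma 3 with these parameters and $p=18(s+r\log\Lambda)/m$. Observe $\Omega$ in each of the $3n$ planes, for a total of $O((s+r\log\lambda)n^2\lambda)$ entries. At least $(18s/m)w=3sw/t$ nonzero entries of the submatrix are observed, so some row has at least $3s$. But on observed entries $\mathcal D$ is the difference of two $s$-sparse tensors. Hence $\mathcal D=0$. ∎

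## E Proof of Theorem 4

**The reduction.** Take $H$ from Lemma 8 with $j=N-1$. The true mode-$k$ fibers indexed by $H$ span $U_k$. Start from $V=\{0\}$. For each such fiber, read its corrupted version $y=x+e$ and solve $\min_{v\in V}\|y-v\|_1$.

The entries of $P_{U_k}$ are at most $1/m$ in absolute value, so $\|z\|_\infty\le\|z\|_1/m$ on $U_k$. Hence
$$\|e+z\|_1\ge\|e\|_1+(1-2s/m)\|z\|_1\qquad(z\in U_k).$$
If $x\in V$, the unique minimizer is therefore $x$, and the residual has at most $s$ nonzero entries. If $x\notin V$, every residual has at least $m-s>s$ nonzero entries. In that case we solve matrix RPCA on a plane through the fiber and add $x$ to $V$. This happens at most $r$ times per mode. The core is found as in Algorithm 1, using $r^{N-1}$ further regressions.

**Part (a).** Let $Y=X+S$ be a plane. Introduce $n\times n$ matrices of variables $Z,W,P$, with $P$ symmetric, and impose
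$$W_{ij}^2=W_{ij},\qquad(1-W_{ij})(Y_{ij}-Z_{ij})=0,\qquad P^2=P,\qquad ZP=Z,$$
$$\textstyle\sum_jW_{ij}\le s,\qquad\sum_iW_{ij}\le s,\qquad P_{jj}\le1/m .$$
We seek a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six, with $\tilde{\mathbb E}1=1$. It must vanish on multiples of the equations. It must be nonnegative on squares and on squares times the slack of an inequality. This is a semidefinite feasibility program of polynomial size. Evaluation at $X$, the support of $S$ and the row-space projector of $X$ is feasible.

Take any feasible $\tilde{\mathbb E}$, and put $D=Z-X$. Let $T_{ij}=1$ if $S_{ij}\ne0$, and $T_{ij}=W_{ij}$ otherwise. Modulo the equations, $D_{ij}=T_{ij}D_{ij}$, and $2s-\sum_jT_{ij}^2$ is a slack plus a sum of squares. Lagrange's identity gives
$$\tilde{\mathbb E}(DP)_{ik}^2\le\tilde{\mathbb E}\Big[\sum_jT_{ij}^2\cdot\sum_jD_{ij}^2P_{jk}^2\Big]\le2s\,\tilde{\mathbb E}\sum_jD_{ij}^2P_{jk}^2 .$$
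Summing over $i,k$ and using $\sum_kP_{jk}^2=P_{jj}\le1/m$ yields $\tilde{\mathbb E}\|DP\|_F^2\le(2s/m)\tilde{\mathbb E}\|D\|_F^2$. The same argument on columns gives the same bound for $\tilde{\mathbb E}\|\Pi D\|_F^2$, where $\Pi$ projects onto $\operatorname{col}X$.

Modulo the equations, $(I-\Pi)D=(I-\Pi)DP$. Therefore
$$\tilde{\mathbb E}\|D\|_F^2\le\tilde{\mathbb E}\|\Pi D\|_F^2+\tilde{\mathbb E}\|DP\|_F^2\le(4s/m)\,\tilde{\mathbb E}\|D\|_F^2 .$$
So $\tilde{\mathbb E}\|D\|_F^2=0$. Since $(\tilde{\mathbb E}D_{ij})^2\le\tilde{\mathbb E}D_{ij}^2$, we conclude that $\tilde{\mathbb E}Z=X$.

**Part (b).** In our normalization, [NNS+14, Theorem 1] states the following. Suppose $X$ has rank at most $r$, its row and column spaces have leverage at most $\mu r/n$, and $S$ is $\alpha n$-sparse with $\alpha\le1/(512\mu r)$. Then AltProj attains Frobenius error $\varepsilon$ using $O(r\log(n\|Y\|/\varepsilon))$ truncated SVDs of rank at most $r$.

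Take $\varepsilon=1/3$ and round to obtain the plane exactly. Each regression minimizes a piecewise linear convex function of at most $r$ variables with integer data. The ellipsoid method [GLS88] solves it exactly in time $n\,\mathrm{poly}(r,\beta,\log n)$. ∎

## F Technical lemmas

**Lemma 7 (Spread subspaces).**

(a) If $U$ is $t$-spread and $c_i\ge0$, then some information set $I$ satisfies $\sum_{i\in I}c_i\le t^{-1}\sum_ic_i$.

(b) Suppose $M$ has rank at most $\rho$ and at least $t\rho>0$ nonzero columns. Then $M_{:,J}$ has a $t$-spread row space for some nonempty set $J$ of nonzero columns.

(c) Let $t$ be a positive integer, and let $V\subseteq V'$ with $V'$ $t$-spread. Every disjoint union of $t$ information sets of $V$ is contained in a disjoint union of $t$ information sets of $V'$.

*Proof.* (a) Scan the coordinates in order of increasing weight. Keep those whose functionals on $U$ are independent of the earlier ones. For $a\ge0$, the number kept with $c_i>a$ equals the dimension of the subspace supported on $\{i:c_i>a\}$. This is at most $|\{i:c_i>a\}|/t$. Integrate over $a$.

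(b) Among nonempty sets of nonzero columns, choose $J$ to maximize $t'=|J|/\operatorname{rank}M_{:,J}$. Then $t'\ge t$. Let $V$ be a subspace of the row space of $M_{:,J}$, with support $T$. Deleting the columns in $T$ lowers the rank by at least $\dim V$. By maximality,
$$|J|-|T|\le t'(\operatorname{rank}M_{:,J}-\dim V),$$
so $|T|\ge t'\dim V$.

(c) Consider the matroid of coordinate functionals on $V'$, with ground set $E$. By the matroid union theorem [Oxl11], unions of $t$ independent sets form a matroid of rank
$$\min_{T\subseteq E}\{|T|+t\operatorname{rank}(E\setminus T)\}.$$
Since $V'$ is $t$-spread, $\operatorname{rank}(E\setminus T)\ge\dim V'-|T|/t$. So the minimum is $t\dim V'$. The given set is independent in the union matroid, and it extends to a basis of that size. ∎

**Lemma 8 (An explicit list of fibers).** For fixed $j\ge1$, one can construct a list $H$ of $n\lambda^{O(1)}$ points of $[n]^j$ in time $n\,\mathrm{poly}(\lambda,\log n)$ with the following property. Whenever $U_1,\dots,U_j$ have leverage at most $1/m$, restriction to $H$ is injective on $U_1\otimes\dots\otimes U_j$, and its image has leverage at most $1/m$.

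*Proof.* For $j=1$ take $H=[n]$. Given $H$ for $j$, let $W$ be the restricted space. Choose a perfect square $h$ between $\max\{|H|,n\}$ and four times that number. Pad $W$ and $U_{j+1}$ with zeros to length $h$, and put $\varepsilon=m/(2h)$.

The Margulis–Gabber–Galil graph on $h$ vertices is 8-regular, and its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [HLW06]. Take a power whose normalized nontrivial eigenvalues are at most $\varepsilon$ in absolute value. Its degree $\delta$ can be chosen between $1/\varepsilon$ and $\mathrm{poly}(1/\varepsilon)$. Let $E$ be its list of directed edges.

Let $M\in W\otimes U_{j+1}$ have compact SVD $F\Sigma G^\top$. Let $a_i,b_k$ be the rows of $F\Sigma^{1/2}$ and $G\Sigma^{1/2}$, and let $f_i$ be the rows of $F$. Then $M_{ik}^2=\langle a_i\otimes a_i,b_k\otimes b_k\rangle$, and
$$\sum_i\|a_i\|_2^4\le\sum_i\|f_i\|_2^2\|\Sigma f_i\|_2^2\le\|M\|_F^2/m .$$
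The same bound holds for the $b_k$. So the matrix $(M_{ik}^2)$ has nuclear norm at most $\|M\|_F^2/m$. Consequently
$$\sum_{(i,k)\in E}M_{ik}^2\ge\delta\Big(\frac1h-\frac\varepsilon m\Big)\|M\|_F^2\ge\frac{\|M\|_F^2}m\ge m\max_{i,k}M_{ik}^2 .$$
The last step uses that $W\otimes U_{j+1}$ has leverage at most $1/m^2$. This proves injectivity and the leverage bound on $E$. Removing the edges that touch padding gives the next list. Its size is at most $m\,\mathrm{poly}(h/m)$, and the size bound follows by induction. ∎
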